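# Who Bounds the Noise? Paying Open Frontier Challenges with Any Fee and a Hard Cap

Claude

*Autonomous unpublished manuscript*

**Abstract.** An open frontier challenge pays for measured improvements to a public solution, and the submitter's code decides how noisy the measurement is. Can it pay without trusting that noise? Zanolini and Le proved that a fee makes useless submissions unprofitable if runs are normal, their noise is below a known bound, and the fee is large enough for that bound. Their rule does not cap spending. We remove the noise bound and add the cap. Our rule works with any positive fee. It needs three runs a side for normal noise of any size, and logarithmically many for arbitrary symmetric noise. With probability $1-\eta$, an adaptive campaign of any length never nets more than its true progress is worth. With the same probability, the cap never cuts a payment. We also determine what these guarantees cost honest work under normal noise, with asymptotically matching bounds for every number of runs from three up. Finally, we answer their question about a cap that leaves pay exactly unaffected by copies: under such a cap, nobody is paid more than the fee.

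## 1 Introduction

A sponsor wants a program improved and offers $\lambda$ dollars per unit of score. Anyone may submit, under any name, and an accepted candidate replaces the public best. With exact scores it is enough to pay each step its gain. With noisy scores, a candidate that improves nothing can be resubmitted until it measures well.

Zanolini and Le [1] formalised this setting. Their central guarantee is a fee theorem [1, Proposition 4], on which four of their five recommendations rest. Suppose that runs are normal with standard deviation at most $\bar\sigma$. If pay is measured on fresh runs, a fee computed from $\bar\sigma$ leaves useless attempts no expected profit. A larger fee stops splitting, and copies of the current best do not affect what others earn.

They point out three gaps. First, nothing holds a submitter to $\bar\sigma$. In their simulation, doubling the noise of useless candidates earned \$10,036 against a budget of \$20,000. Second, the total paid is uncapped, and their simulated pot ended in deficit 35–42% of the time. Third, the theorem misses some campaigns. Lowering the best and then restoring it can be profitable, and at the break-even fee so can resubmitting until one is ahead.

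A significance test does not close the first gap. A useless candidate with a thousand times the noise passes a 5% test just as often, and wins a thousand times as much. The level has to depend on the size of the mistake. We allow an overpayment of more than $j$ fees with probability of order $\eta/(j\log^2 j)$ at most, whatever the noise. These probabilities are summable, so the pot behaves like an insurer whose premiums exceed its claims. This property closes all three gaps.

**Contributions.**

- **Any noise level, any fee, a hard cap** (Section 3). We strengthen the fee theorem as in Table 1 (Theorem 1). The guarantees against luck and overspending extend to a dishonest minority of verifiers and to nonlinear prices (Corollary 1).
- **The optimal cost to honest work** (Section 4). Let a check use $m$ runs a side and have standard error $s$. Let $\gamma\le\lambda s$ be the fee and $K=\lambda s/(\eta\gamma)$. Under normal noise of unknown size, the least achievable worst-case underpayment is
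$$\lambda s\,\sqrt{m\big(K^{(2+o(1))/(m-2)}-1\big)}\qquad(K\to\infty),$$
uniformly in $m\ge3$, as long as the score range and the budget allow gains that large. Our rule attains this without knowing $s$ (Theorems 2 and 3).
- **What a cap must give up** (Section 5). A capped rule that is exactly indifferent to copies never pays more than the fee (Theorem 4). This settles the question left open in [1, Appendix E].

| | Fee theorem of [1] | Theorem 1 |
|---|---|---|
| Size of noise | at most a known $\bar\sigma$ | arbitrary |
| Shape of noise | normal | normal, or any symmetric law |
| Fee | above a threshold set by $\bar\sigma$ | any $\gamma>0$ |
| Campaigns | useless attempts, bounded number | any gains, any number |
| Guarantee | in expectation | also at all times, with probability $1-\eta$ |
| Splitting | equally noisy pieces, at a larger fee | equally noisy or noisier pieces, same fee |
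| Total paid | uncapped | at most budget plus fees |
| Effect of copies on others' pay | none | none without the cap; at most $2\eta$ with it |

*Table 1. The two guarantees. The last row is measured in total variation.*

We still assume that runs are independent and that verifiers draw their randomness. We report no experiments, and we do not treat the royalties of [1]. Proofs are in the appendices.

## 2 The model

### 2.1 Checks and rules

True scores lie in a closed interval of length $L\le\infty$ with upper end $s^*$. The baseline has score $s_0$. In [1] the interval is $[s_0,s^*]$. The sponsor fixes a price $\lambda>0$, a budget $B$ and a fee $\gamma>0$.

Candidates arrive one at a time, and each pays the fee. A candidate's *true gain* $\mu$ is its true score minus that of the current best. It is *useless* if $\mu\le0$. It is a *copy* if it has the score and the run law of the current best. A *check* makes $m$ fresh runs of the candidate and $m$ of the current best, and returns the paired differences
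$$Y_i=\mu+\xi_i,\qquad i=1,\dots,m.$$
The *history* of an attempt is everything that precedes its runs, including the choice of the candidate.

**Assumption 1 (Noise).** We work under one of two conditions.

- **Normal noise.** Given the history, the $\xi_i$ are independent centred normal variables with a common variance.
- **Symmetric noise.** Given the history, the $\xi_i$ are independent, and each is symmetric about $0$.

The submitter may choose the laws after seeing the past, and no variance bound is imposed. Symmetric noise need not have any moments. It covers skewed runs when both sides have the same error law, since a difference of two independent draws from one law is symmetric. The *standard error* $s\le\infty$ is defined by $s^2=m^{-2}\sum_i\mathbb E\xi_i^2$.

**Definition 1 (Rule).** A *rule* sees the current differences, its own coins, and the *transcript* of earlier differences and coins. It accepts or rejects the candidate and makes a final payment $X\ge0$. The *pot* is $B$ plus the fees received minus the payments made. The rule has a *hard cap* if the pot is never negative.

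The rule of [1] is of this kind, with its deciding and paying runs counted together. Such rules ignore names and never revise a payment. So extra identities gain nothing, and later steps cannot take away earlier pay.

### 2.2 What a rule should guarantee

An attempt's *progress* $g$ is $\mu$ if it is accepted and $0$ otherwise. Progress can be negative. We write $x^+=\max\{x,0\}$, and logarithms are natural.

**Definition 2 (Safety).** A *campaign* is a finite or infinite set of attempts, where each attempt's history determines whether it belongs to the set. The campaign's *net pay* is its payments minus its fees. It is *ahead* when its net pay so far exceeds $\lambda$ times its total progress so far. A rule is *$\eta$-safe* if each campaign has probability at most $\eta$ of ever being ahead.

A campaign may belong to one operator or to a coalition. Lowering the best and then restoring it has total progress $0$.

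A rule that pays nothing is safe, so we also measure what honest work loses.

**Definition 3 (Underpayment).** The *underpayment* of a candidate with $\mu\ge0$ is $\mathbb E(\lambda\mu-X)^+$, given its history.

This includes the loss from being rejected. The candidate's expected net pay is at least $\lambda\mu-\gamma$ minus its underpayment.

## 3 Theory I: a fee with no noise bound

Fix $\eta\in(0,\tfrac12]$ and put $\kappa=\eta\gamma/\lambda$. For $u\ge0$ let
$$A(u)=\frac1{(u+e)\log^2(u+e)},\qquad q(u)=2\log\frac1{A(u)} .$$
Then $A(0)=1/e$ and $\int_0^\infty A=1$. Put $Q=q(2L/\kappa)$ and
$$r(u)=\begin{cases}\sqrt{e^{q(u)/(m-1)}-1}&\text{for normal noise, where we require } m\ge3,\\[4pt]\sqrt{q(u)/(m-q(u))}&\text{for symmetric noise, where we require } m>Q.\end{cases}$$
The second requirement needs $L<\infty$, and asks for about $2\log(\lambda L/(\eta\gamma))$ runs a side.

**Definition 4 (Certified rule).** Let $\bar Y$ be the mean of the $Y_i$ and $S^2=\frac1m\sum_i(Y_i-\bar Y)^2$. The *margin* and the *certified gain* are
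$$c(S)=\sup_{0\le x<2L}\{S\,r(x/\kappa)-x\},\qquad \ell=\bar Y-c(S).$$
The candidate is accepted if and only if $\ell>0$. It is *owed* $R=\lambda\min\{\ell^+,L\}$. It is paid $R$ or the whole pot, whichever is smaller.

For each $x$, the number $\bar Y-S\,r(x/\kappa)$ is a lower confidence bound for $\mu$ with error probability at most $A(x/\kappa)$. The certified gain is the largest number that exceeds each of these bounds by at most its $x$. With an exact scorer $S=0$ and $\ell=\mu$, so the rule pays each step its gain.

**Theorem 1 (The certified rule).** Under Assumption 1, for every fee $\gamma>0$, the certified rule has a hard cap and the following properties.

**(a) Luck is bounded at every gain.** Every attempt satisfies $\mathbb E(X-\lambda g)^+\le\eta\gamma$, given its history. A useless candidate is accepted with probability at most $1/e$ and is paid at most $\eta\gamma$ in expectation.

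**(b) No campaign beats its progress.** The rule is $\eta$-safe. If a campaign makes $T$ attempts and $\mathbb ET<\infty$, then
$$\mathbb E\big[\text{net pay}-\lambda\cdot\text{total progress}\big]\le-(1-\eta)\gamma\,\mathbb ET .$$

**(c) Splitting does not pay, even with added noise.** Let a candidate have gain $\mu\ge0$, and let the pot hold at least $\lambda\mu$. Replace the candidate by $k$ pieces with fixed non-negative gains summing to $\mu$, each tried once and dropped if rejected. Suppose that, given its history, each piece's error vector has the law of the candidate's error vector times some factor $a\ge1$. If $k\ge2$, expected net pay does not rise. If $k=1$, it rises by at most $\eta\gamma$.

**(d) The cap is unlikely ever to bind.** Let $B\ge\lambda(s^*-s_0)$, and let $F_t$ be the true score of the current best after $t$ attempts. With probability at least $1-\eta$, for all $t$ at once, attempt $t$ receives all it is owed and leaves at least $\lambda(s^*-F_t)$ in the pot.

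**(e) Copies barely affect others.** Fix the other candidates, with their order, true gains and error laws, and insert copies. The joint law of the others' acceptances and amounts owed does not change. Under the budget condition of (d), the joint law of their acceptances and payments changes by at most $2\eta$ in total variation.

The condition in (d) is the one already needed with exact scores [1, Proposition 1(b)], so the sponsor needs no reserve for noise. On the event in (d), the pot covers every possible next gain, as (c) requires. By (a), a useless attempt loses money in expectation even if the fee is refunded on acceptance, because $\eta<1-1/e$.

**The argument needs neither a fixed price nor wholly honest verifiers.** These are the two remaining hypotheses of [1, Assumption 2]. In each variant below, the requirement on $m$ uses the reduced value of $\kappa$.

**Corollary 1.** Parts (b) and (d) of Theorem 1, and the first sentence of (a), hold for each of the following variants.

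**(a) Dishonest verifiers.** There are $2f+1$ verifiers, of whom a fixed set of at most $f$ report arbitrary values. Each honest verifier computes $\ell$ from its own runs, with $\kappa/(f+1)$ in place of $\kappa$. The rule uses the median report as $\ell$.

**(b) A price curve.** Let $L<\infty$, and let $\Phi$ be non-decreasing and $\lambda$-Lipschitz. Suppose that the run errors of each side satisfy Assumption 1. Compute a margin from each side's runs, with $\kappa/4$ in place of $\kappa$. Let $\underline F$ be the candidate's mean minus its margin, and $\overline F$ the current best's mean plus its margin, both clipped to the score interval. Accept if $\underline F>\overline F$, and then owe $\Phi(\underline F)-\Phi(\overline F)$. In Theorem 1, read differences of $\Phi$ in place of $\lambda$ times differences of scores.

## 4 Theory II: the cost to honest work

Write
$$K=\frac s\kappa=\frac{\lambda s}{\eta\gamma},\qquad G_m(y)=\sqrt{m\big(e^{2y/(m-2)}-1\big)} .$$
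By convexity, $G_m(y)\ge\sqrt{2y}$, and $G_m(ay)\ge\sqrt a\,G_m(y)$ for $a\ge1$.

**A candidate pays only for the noise in its own check.** The next bounds depend on the actual standard error, which the rule is never told.

**Theorem 2 (Upper bounds).** Let a candidate have gain $\mu\ge0$ and standard error $s<\infty$, and let the pot hold at least $\lambda\mu$. Its underpayment under the certified rule is bounded as follows.

**(a) Normal noise.** For each $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that the underpayment is at most
$$\lambda s\Big(\tfrac12+G_m\big((1+\varepsilon)\log(K+e)+C_\varepsilon\big)\Big).$$

**(b) Symmetric noise.** With $\tilde s=s\sqrt{m/(m-Q)}$, the underpayment is at most
$$\lambda\tilde s\Big(\tfrac12+\sqrt{q(3\tilde s/\kappa)}\Big).$$

**No safe rule does asymptotically better.** For any rule, let $U(s)$ be the supremum of its underpayment under normal noise with standard error $s$. The supremum is over all transcripts and all gains $0\le\mu\le L$ such that the pot holds at least $\lambda\mu$.

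**Theorem 3 (Lower bounds).** For each $\varepsilon\in(0,1)$ there is $K_\varepsilon$, depending only on $\varepsilon$, with the following property. Let $m\ge3$, $\gamma\le\lambda s$ and $K\ge K_\varepsilon$. Then
$$U(s)\ge(1-\varepsilon)\lambda\mu_0$$
in each case below, provided that $\mu_0\le\min\{s^*-s_0,\ B/\lambda\}$.

**(a) Unknown noise.** The rule is $\eta$-safe under normal noise of every size, and $\mu_0=s\,G_m\big((1-\varepsilon)\log K\big)$.

**(b) Known noise.** The rule is $\eta$-safe under normal noise with standard error $s$, and $\mu_0=s\sqrt{2(1-\varepsilon)\log K}$.

Both parts also hold with $K=\lambda s/\gamma$ if $\eta$-safety is replaced by the requirement of [1] that a useless attempt has no expected profit.

The inequality $G_m(ay)\ge\sqrt a\,G_m(y)$ lets us move factors $1+o(1)$ inside $G_m$. So Theorems 2(a) and 3(a) give the optimum $\lambda s\,G_m((1+o(1))\log K)$ stated in the introduction. It has two extremes.

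- **Few runs.** For fixed $m$ the optimum is $\lambda s\,K^{1/(m-2)+o(1)}$. Without a noise bound, every safe rule loses a power of $K$.
- **Many runs.** If $m/\log K\to\infty$, the optimum is $(1+o(1))\lambda s\sqrt{2\log K}$. By Theorem 3(b), a sponsor who knew the noise exactly could not improve even the constant. If also $Q/m\to0$, Theorem 2(b) achieves the same constant for all symmetric noise of finite variance.

With $\gamma=\lambda s$ and $\eta=\frac12$, Theorem 2(a) gives $O(\lambda s)$ uniformly in $m\ge3$. The pay in [1] already fluctuates by that order.

**Symmetric noise needs logarithmically many runs.** Take an exact baseline and a rule under which useless attempts have no expected profit. A useless first candidate whose runs are $s_0\pm\mu$, with fair signs, looks like an exact gain of $\mu$ with probability $2^{-m}$. So that exact gain is paid at most $2^m\gamma$ in expectation. Paying it half its value requires $m\ge\log_2(\lambda\mu/\gamma)-1$.

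**Some condition on the shape is needed.** This is the obstruction of Bahadur and Savage [2], which Ramdas [3] states for contracts. Suppose that all mean-zero noise is allowed, and take a first candidate with positive gain and expected pay $p$. Replace each of its runs, with probability $\varepsilon$, by a value so low that its mean gain becomes $0$. Deterring this useless candidate requires $(1-\varepsilon)^mp\le\gamma$ for all $\varepsilon>0$. Hence $p\le\gamma$.

## 5 Theory III: what a hard cap must give up

Zanolini and Le observe that scaling all payments down to the pot gives a cap. It also lets later steps reduce earlier pay, and lets copies change the pay of others. They ask for a cap without these losses [1, Appendix E]. Theorem 1 avoids the first loss and reduces the second to $2\eta$. We now show that the second cannot be removed.

Here a rule may even wait until the end, and make non-negative payments as any randomised function of all the differences. A *list* is a finite sequence of non-negative true gains with sum at most $s^*-s_0$. All runs are normal with one positive variance, so every check has the same standard error $s$, and a copy is an entry $0$.

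A hard cap means that a list of $n$ candidates is paid at most $B+n\gamma$ in total. A rule has *distortion* at most $\zeta\le1$ if inserting copies into any list changes the joint law of the original entries' payments by at most $\zeta$ in total variation. The uncapped rule of [1] has distortion $0$.

**Theorem 4 (Caps and copies).** Let a rule have a hard cap, with $B<\infty$.

**(a)** If its distortion is $0$, then on every list, almost surely, no candidate is paid more than $\gamma$.

**(b)** Let $B=\lambda(s^*-s_0)$ and $\gamma\le D\le B/6$. Suppose that its distortion is at most $\zeta$, and that $\mathbb E(\lambda\mu_j-X_j)^+\le D$ for both entries of every list of length two. Then
$$N\!\left(-\frac{6D}{\lambda s}\right)\le2\zeta^{1/12},$$
where $N$ is the standard normal distribution function. In particular, $D=\Omega\big(\lambda s\sqrt{\log(1/\zeta)}\big)$ as $\zeta\to0$.

So a margin of order $s\sqrt{\log(1/\eta)}$ is forced by the cap and Theorem 1(e) alone, even if safety is not required. With many runs, Theorem 2 has this dependence on $\eta$.

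## 6 Related work

**The setting and the fee come from earlier work.** The model and the splitting experiment are those of [1], and our proof of Theorem 1(e) uses their coupling. Paying a step its gain is a market scoring rule [4], brought to learning contests by Abernethy and Frongillo [5]. Frongillo and Waggoner [6] use a fee to cancel profits from noise in private prediction markets.

**Statistical contracts already deter useless entries without a variance bound.** Building on Tetenov [7], Bates, Jordan, Sklar and Soloff [8] show that a contract deters useless entries exactly when its reward divided by the entry cost is an e-value. Ramdas [3] constructs such contracts for unknown variance and shape, with truthful reports of the mean. Chugg, Ghosh and Ramdas [9] allow adaptive stopping of an experiment. Closest to our cap, Chugg, Jordan and Ramdas [10] share a budget among many agents, also online, while controlling the share that goes to useless ones.

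Deterrence under unknown noise, or within a budget, is therefore not new by itself. Those guarantees do not tie the reward to the size of the effect at a posted price. A frontier challenge needs that tie, since an overpaid real gain can be split or manufactured. Our contribution is to hold pay near $\lambda\mu$ from both sides, for whole campaigns, at the optimal cost.

**The tools are classical.** Choosing a confidence level to suit the loss is the idea behind Grünwald's e-posterior [11]; see also Andrews and Chen [12]. In their language, our overpayment divided by $\eta\gamma$ is an e-value at the true gain, and $A$ plays the part of a calibrator [13]. Conditioning on absolute values under symmetry follows Efron [14]. Lemma 2 is an adaptive form of the bound on ruin from zero capital that goes with the ballot theorem of Takács [15]. Lemma 4 is the moment argument familiar from de Finetti's theorem.

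## 7 Conclusion

**The open problem: noise left for others.** A check includes the noise of the current best. A noisy candidate that gets accepted therefore raises the margin for its successors. Theorem 1 keeps its author from being paid for that noise, but does not protect those who follow. One could add runs when the noise is high, as in Stein's two-stage procedure [16]. We do not know how to charge those runs to the author of the noise when identities are free.

**Three limits.** First, runs must be independent, with randomness that the submitter cannot choose. Second, our constants are not tuned. With few runs the margin is large, and a sponsor who can enforce $\bar\sigma$ may pay honest work more under the rule of [1]. Third, the lower bounds concern rules that read a fixed number of paired differences per candidate.

## Appendix A. Proofs for Section 3

Probabilities about one attempt are conditional on its history. Put $d=\bar Y-\mu$ and
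$$W=\ell-\mu=d-c(S),\qquad O=(R-\lambda g)^+ .$$
The variables $d$, $S$ and $W$ depend only on the errors $\xi_i$. The margin is non-negative. It is finite because $r$ is bounded on $[0,2L/\kappa)$ in the symmetric case, and $r(u)\le A(u)^{-1/2}=o(u)$ in the normal case.

**Lemma 1 (One attempt).** For $0\le x<2L$ we have $\Pr(W>x)\le A(x/\kappa)$. For all $y\ge0$ we have $\Pr(O>y)\le A(y/(\eta\gamma))$.

*Proof.* Write $r$ and $q$ for their values at $x/\kappa$. If $W>x$, then $d>c(S)+x\ge rS$. So it suffices to show that $\Pr(d>rS)\le e^{-q/2}$. Note that $\sum_i\xi_i=md$ and $\sum_i\xi_i^2=m(S^2+d^2)$.

For symmetric noise, $d>rS$ gives $d>0$ and $md^2>q(S^2+d^2)$. Hence $\sum_i\xi_i>(q\sum_i\xi_i^2)^{1/2}$. Given the $|\xi_i|$, the signs of the non-zero errors are independent and fair. Hoeffding's inequality [17] states that $\Pr(\sum_i\pm a_i>t\|a\|_2)\le e^{-t^2/2}$ for such signs and $t\ge0$. Take $t=\sqrt q$.

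For normal noise we may assume positive variance. The angle between $\xi$ and $(1,\dots,1)$ then has density proportional to $\sin^{m-2}t$ on $[0,\pi]$. The event $d>rS$ says that this angle is below the angle $\varphi\in(0,\pi/2)$ with $\sin\varphi=(1+r^2)^{-1/2}$. Substituting $\sin t=v\sin\varphi$ gives
$$\int_0^\varphi\sin^{m-2}t\,dt=\sin^{m-1}\varphi\int_0^1\frac{v^{m-2}\,dv}{\sqrt{1-v^2\sin^2\varphi}}\le\sin^{m-1}\varphi\int_0^{\pi/2}\sin^{m-2}t\,dt .$$
So the probability is at most $(1+r^2)^{-(m-1)/2}=e^{-q/2}$.

For the second claim, a rejected attempt has $O=0$. An accepted one has $O=\lambda(\min\{\ell,L\}-\mu)^+\le\lambda\min\{W^+,2L\}$, since $\mu\ge-L$. Apply the first claim with $x=y/\lambda$ when $y<2\lambda L$. For larger $y$ the probability is $0$. ∎

**Lemma 2 (Ruin).** Let $H\ge0$ be continuous and non-increasing on $[0,\infty)$, with $\int_0^\infty H\le\eta\gamma$. Suppose that each attempt carries a variable $O\ge0$ with $\Pr(O>y\mid\text{history})\le H(y)$ for all $y\ge0$. Then $\mathbb E[O\mid\text{history}]\le\eta\gamma$. Moreover, for each campaign, with probability at least $1-\eta$, the sum of $O$ over its first $n$ attempts is at most $n\gamma$ for every $n$.

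*Proof.* The first claim follows by integrating the tail.

Let $Z,Z_1,Z_2,\dots$ be independent and non-negative, each with tail $\min\{1,H\}$. Then $\mathbb EZ\le\eta\gamma$. Define
$$\psi(w)=\Pr\big(Z_1+\dots+Z_n>w+n\gamma\text{ for some }n\ge1\big)\qquad(w\ge0),$$
and $\psi(w)=1$ for $w<0$. The function $\psi$ is non-increasing. Conditioning on $Z_1$ gives $\psi(w)=\mathbb E\psi(w+\gamma-Z)$ for $w\ge0$.

The averages $(Z_1+\dots+Z_n)/n$ form a non-negative reversed martingale. By Doob's maximal inequality, their supremum exceeds $\gamma$ with probability at most $\mathbb EZ/\gamma$. Hence $\psi(0)\le\eta$.

Let $w_t$ be the sum of $\gamma-O$ over the campaign's attempts among the first $t$ attempts of the challenge. Attempts outside the campaign leave it unchanged. For an attempt in the campaign, $O$ is stochastically dominated by $Z$, given the history. The map $z\mapsto\psi(w+\gamma-z)$ is non-decreasing, so for $w\ge0$,
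$$\mathbb E[\psi(w+\gamma-O)\mid\text{history}]\le\psi(w).$$
Thus $\psi(w_t)$, stopped when $w_t$ first becomes negative, is a non-negative supermartingale. It starts at $\psi(0)$ and equals $1$ once stopped. So $w_t$ ever becomes negative with probability at most $\eta$. ∎

**Proof of Theorem 1.** The hard cap holds by definition. By Lemma 1, Lemma 2 applies with $H(y)=A(y/(\eta\gamma))$.

(a) Since $X\le R$, we have $(X-\lambda g)^+\le O$, whose mean is at most $\eta\gamma$. If $\mu\le0$, then $X\le O$. Acceptance then implies $W>0$, which has probability at most $A(0)=1/e$.

(b) At any time, a campaign's net pay minus $\lambda$ times its progress is at most $\sum(O-\gamma)$, summed over its attempts so far. Lemma 2 gives safety. Membership of the campaign is determined by the history, so Tonelli's theorem gives $\mathbb E\sum O\le\eta\gamma\,\mathbb ET$. The bound in expectation follows.

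(c) Let $W$ refer to the whole candidate, and put
$$v(x)=\lambda\,\mathbb E\big(x+\min\{W,0\}\big)^+\qquad(x\ge0).$$
This function is convex and $v(0)=0$. So $\sum_iv(\mu_i)\le v(\mu)$, where the $\mu_i$ are the gains of the pieces.

Both $\lambda L$ and the pot are at least $\lambda\mu$. So the whole candidate is paid at least $\lambda(\mu+\min\{W,0\})^+$, and it nets at least $v(\mu)-\gamma$ in expectation.

For $a\ge1$, the definition of the margin gives $c(aS)\ge a\,c(S)$. Multiplying the errors by $a$ therefore turns $W$ into a variable $W'\le aW$, and $\min\{W',0\}\le\min\{W,0\}$. Piece $i$ satisfies
$$X\le R\le\lambda\big(\mu_i+\min\{W',0\}\big)^++O .$$
This is immediate if $W'\le0$. If $W'>0$, the piece is accepted and $R\le\lambda\mu_i+O$. So piece $i$ is paid at most $v(\mu_i)+\eta\gamma$ in expectation.

Together the pieces net at most $v(\mu)-k(1-\eta)\gamma$ in expectation. Their advantage over the whole is at most $\gamma-k(1-\eta)\gamma$. This equals $\eta\gamma$ for $k=1$ and is at most $0$ for $k\ge2$.

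(d) Apply Lemma 2 to the campaign of all attempts. Its progress after $t$ attempts is $F_t-s_0$. So with probability at least $1-\eta$, for all $t$,
$$\sum_{j\le t}R_j\le t\gamma+\lambda(F_t-s_0)\le B+t\gamma-\lambda(s^*-F_t).$$
By induction on $t$, every amount owed is paid in full, and the pot is as claimed.

(e) A copy, accepted or not, leaves the score and the run law of the current best unchanged. We can therefore couple the challenges with and without copies so that each other candidate receives the same differences in both. Its acceptance and the amount it is owed depend only on those differences, so they agree. By (d), applied to each challenge, the payments also agree outside an event of probability at most $2\eta$. ∎

**Proof of Corollary 1.** The proofs of the parts in question use only the hypothesis of Lemma 2 and the fact that progress telescopes. We verify that hypothesis.

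(a) Fix $f+1$ honest verifiers. The median of all $2f+1$ reports is at most the largest of their reports. Lemma 1 and a union bound give $H(y)=(f+1)A\big((f+1)y/(\eta\gamma)\big)$, whose integral is $\eta\gamma$.

(b) Let $F_c$ and $F_r$ be the true scores of the candidate and the current best. On acceptance, the amount owed exceeds $\Phi(F_c)-\Phi(F_r)$ by at most
$$\lambda(\underline F-F_c)^++\lambda(F_r-\overline F)^+ .$$
Clipping does not increase either positive part, and it bounds each by $L$. Apply the first claim of Lemma 1 to the candidate's errors and to the negated errors of the current best. Each positive part exceeds $x$ with probability at most $A(4x/\kappa)$. So we may take $H(y)=2A\big(2y/(\eta\gamma)\big)$, whose integral is $\eta\gamma$. ∎

## Appendix B. Proofs for Section 4

### B.1 The upper bounds

**Proof of Theorem 2.** Both the pot and $\lambda L$ are at least $\lambda\mu$, so
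$$(\lambda\mu-X)^+\le\lambda(\mu-\ell)^+\le\lambda\big((-d)^++c(S)\big).$$
By symmetry, $\mathbb E(-d)^+=\frac12\mathbb E|d|\le s/2$. Also $\mathbb ES^2\le\frac1m\sum_i\mathbb E\xi_i^2=ms^2$. It remains to bound $\mathbb Ec(S)$.

(a) The case $s=0$ is trivial, so let $S>0$. Put $x_0=\sup\{x\ge0:S\,r(x/\kappa)>x\}$, which is finite because $r(u)=o(u)$. By continuity, $S\,r(x_0/\kappa)=x_0$. Since $r$ is increasing, $c(S)\le x_0$. Define
$$z=\frac{x_0}S,\qquad y=\frac{m-2}2\log(1+z^2),\qquad k=\frac S{\kappa\sqrt m},\qquad\Lambda=\log(k+e)\ge1 .$$
Then $x_0=(S/\sqrt m)\,G_m(y)$. With $u=x_0/\kappa=kz\sqrt m$, the equation $z=r(u)$ reads
$$y+\frac y{m-2}=\log(u+e)+2\log\log(u+e).\tag{1}$$
We have $u+e\le(k+e)\sqrt{1+mz^2}$. Since $z^2/(1+z^2)\le\log(1+z^2)$ and $m\le3(m-2)$,
$$1+mz^2\le(1+z^2)\Big(1+\frac{mz^2}{1+z^2}\Big)\le(1+z^2)(1+6y).$$
Therefore
$$\log(u+e)\le\Lambda+\frac y{m-2}+\tfrac12\log(1+6y)\le\Lambda+4y .$$
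Substituting in (1) gives $y\le\Lambda+\frac12\log(1+6y)+2\log(\Lambda+4y)$.

If $y\ge\Lambda$, it follows that $y\le\Lambda+\frac52\log(7y)$. The last term is at most $\varepsilon y/(1+\varepsilon)$ plus a constant depending only on $\varepsilon$. So in all cases $y\le(1+\varepsilon)\Lambda+C_\varepsilon$, for some $C_\varepsilon\ge0$.

The variable $S^2/s^2$ is chi-squared with $m-1$ degrees of freedom. Hence $\mathbb Ek^4=K^4(m^2-1)/m^2\le K^4$. By Minkowski's inequality and $2+2\varepsilon\le4$, we get $\mathbb E(k+e)^{2+2\varepsilon}\le(K+e)^{2+2\varepsilon}$. Jensen's inequality now gives
$$\mathbb E\,e^{2y/(m-2)}\le\big(e^{2C_\varepsilon}(K+e)^{2+2\varepsilon}\big)^{1/(m-2)} .$$
By Cauchy–Schwarz,
$$\mathbb Ec(S)\le\big(\mathbb ES^2/m\big)^{1/2}\big(\mathbb EG_m(y)^2\big)^{1/2}\le s\,G_m\big((1+\varepsilon)\log(K+e)+C_\varepsilon\big).$$

(b) Put $w=S/\sqrt{m-Q}$ and $h=\sqrt q$. Then $\mathbb Ew^2\le\tilde s^2$, and $c(S)\le\sup_{x\ge0}\{w\,h(x/\kappa)-x\}$.

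From $q\ge2$ and $q'(u)\le6/(u+e)$ we get $h'(u)\le3/(u+e)$. So the function in braces is non-increasing for $x\ge3w$, and $c(S)\le w\,h(3w/\kappa)$. The function $q$ is increasing and concave. Cauchy–Schwarz and Jensen give
$$\mathbb Ec(S)\le\tilde s\,\big(\mathbb E\,q(3w/\kappa)\big)^{1/2}\le\tilde s\sqrt{q(3\tilde s/\kappa)} .\qquad∎$$

The same estimates bound underpayment in Corollary 1. In variant (a), the median is at least the smallest of $f+1$ honest reports, so we add their $f+1$ bounds. In variant (b), the amount owed falls short by at most $\lambda(F_c-\underline F)^++\lambda(\overline F-F_r)^+$, so we add one bound for each side.

### B.2 The lower bounds

**Lemma 3 (A safe rule rarely pays a copy much).** Let all attempts be copies of the baseline, and suppose that this campaign is ever ahead with probability at most $\eta\le\frac12$. Let $b\ge\gamma$. With positive probability, the campaign reaches a transcript at which the pot holds at least $B$ and the next copy satisfies $\Pr(X>b)\le4\eta\gamma/b$.

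*Proof.* Put $n=\lfloor b/\gamma\rfloor\ge b/(2\gamma)$. The campaign is ahead exactly when the pot is below $B$. A payment above $b$ in one of the first $n$ attempts puts it ahead.

Suppose that the claim fails. Then, while the campaign is not ahead, each attempt is paid more than $b$ with conditional probability at least $4\eta\gamma/b\ge2\eta/n$. So the probability that it is never ahead is at most $(1-2\eta/n)^n\le e^{-2\eta}<1-\eta$. This is a contradiction. ∎

Normal laws with positive variance have the same null sets. So the transcripts that Lemma 3 gives at one normal noise level have positive probability at every other.

**Proof of Theorem 3.** Put $\delta=\varepsilon/4$, $y=(1-\varepsilon)\log K$ and $b=\delta\lambda\mu_0$. In both parts $\mu_0\ge s\sqrt{2y}$. So for large $K$ we have $y\ge1$ and $b\ge\lambda s\ge\gamma$.

We will choose a law $P_0$ for the differences of a copy. Lemma 3 then gives a transcript with pot at least $B\ge\lambda\mu_0$ at which
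$$P_0(X>b)\le\frac{4\kappa}{\delta\mu_0}.\tag{2}$$
Fix this transcript. We will also choose $P_1$, a mixture of normal checks with standard error $s$ and gains in $[(1-\delta)\mu_0,\mu_0]$, and show that $P_1(X>b)\le\delta$. Some gain in that interval is then paid more than $b$ with probability at most $\delta$. Its underpayment is at least $(1-\delta)(1-2\delta)\lambda\mu_0\ge(1-\varepsilon)\lambda\mu_0$, as required.

(a) Put $\tau=s\sqrt m$, $\tau_0^2=\tau^2+\mu_0^2$ and $\theta=\mu_0^2/\tau_0^2$. By the choice of $\mu_0$,
$$(\tau_0/\tau)^{m-2}=e^y,\qquad\theta=1-e^{-2y/(m-2)},\qquad\tfrac12\le m\theta\le6y .$$
The lower bound on $m\theta$ uses $m(1-e^{-2y/m})\ge1-e^{-2y}$.

Under $P_0$, let the $Y_i$ be independent normal with mean $0$ and variance $\tau_0^2$. These are the differences for copies of a baseline whose runs have variance $\tau_0^2/2$. Under $P_1$, draw $\mu$ uniformly from $[(1-\delta)\mu_0,\mu_0]$, and then let the $Y_i$ be independent normal with mean $\mu$ and variance $\tau^2$.

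Under both laws, $\bar Y$ is independent of the residual vector $(Y_i-\bar Y)_i$, which is isotropic normal in dimension $m-1$. Under $P_1$ the density of $\bar Y$ is at most $1/(\delta\mu_0)$. With $\chi=mS^2/\tau^2$, this gives
$$\frac{dP_1}{dP_0}\le Me^{\Xi},\qquad M=\frac{\tau_0\sqrt{2\pi/m}}{\delta\mu_0}\Big(\frac{\tau_0}\tau\Big)^{m-1},\qquad\Xi=\frac{m\bar Y^2}{2\tau_0^2}-\frac{\theta\chi}2 .$$
By (2),
$$M\,P_0(X>b)\le\frac{4\sqrt{2\pi}}{\delta^2}\cdot\frac{e^y}{K\,m\theta}\le\frac{21}{\delta^2}\,K^{-\varepsilon}.$$

Under $P_1$ we have $\bar Y=\mu+sZ$ with $Z$ standard normal, and $\chi$ is chi-squared with $m-1$ degrees of freedom. Since $\sqrt m\,|\bar Y|/\tau_0\le\sqrt{m\theta}+|Z|$,
$$2\Xi\le\theta(m-\chi)+2\sqrt{m\theta}\,|Z|+Z^2 .$$
Using $\mathbb E(m-\chi)^2\le2m$ and $\theta\le1$, we get $\mathbb E_1\Xi^+\le2\sqrt{m\theta}+\frac12\le6\sqrt y$.

Now split according to whether $\Xi\le\frac\varepsilon2\log K$, and use Markov's inequality on the complement:
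$$P_1(X>b)\le\frac{21}{\delta^2}K^{-\varepsilon/2}+\frac{12}{\varepsilon\sqrt{\log K}} .$$
This is at most $\delta$ once $K$ exceeds a threshold that depends only on $\varepsilon$.

(b) Let $P_0$ and $P_1$ be normal checks with standard error $s$ and gains $0$ and $\mu_0$. Under $P_1$ the log likelihood ratio is $y+\sqrt{2y}\,Z$, with $Z$ standard normal. Since $\mu_0\ge s$, (2) gives $P_0(X>b)\le4/(\delta K)$. Hence
$$P_1(X>b)\le\frac4\delta K^{-\varepsilon/2}+\Pr\Big(\sqrt{2y}\,Z>\frac\varepsilon2\log K\Big),$$
which is at most $\delta$ for large $K$.

For the last sentence of the theorem, use the empty transcript. A first copy is paid at most $\gamma$ in expectation, so $P_0(X>b)\le\gamma/b$. This gives (2) with $\kappa=\gamma/\lambda$, and the rest is unchanged. ∎

## Appendix C. Proofs for Section 5

**Lemma 4 (Counting).** Fix an integer $k\ge1$ and $p,\zeta\ge0$. Suppose that for every $n\ge k$ there are $n$ events, each of probability at least $p$, such that any $k$ of them occur together with probability at most $\zeta$. Then $p^k\le\zeta$.

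*Proof.* Let $V$ be the fraction of the events that occur. By Jensen's inequality, $\mathbb EV^k\ge p^k$. Also, $\mathbb EV^k$ is the probability that $k$ events drawn uniformly with replacement all occur. The draws contain a repeat with probability at most $k^2/n$. So $p^k\le\zeta+k^2/n$. Let $n\to\infty$. ∎

**Proof of Theorem 4.** (a) Fix $\varepsilon>0$ and an integer $k>B/\varepsilon$. Let $p$ be the probability that the single entry of the list $(0)$ is paid more than $\gamma+\varepsilon$. In the list of $n$ zeros, let $E_j=\{X_j>\gamma+\varepsilon\}$.

Distortion $0$ gives $\Pr(E_j)=p$. It also gives any $k$ of the payments the joint law that they have in the list of $k$ zeros. In that list the cap prevents all $k$ from exceeding $\gamma+\varepsilon$. Lemma 4 gives $p=0$.

Since $\varepsilon$ was arbitrary, almost surely no entry of an all-zero list is paid more than $\gamma$. The differences of any other list of the same length have a law with the same null sets. So the conclusion holds on that list too.

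(b) Put $\mu=6D/\lambda$ and $\nu=s^*-s_0-\mu\ge0$. Consider the list $(\nu,\mu)$. By Markov's inequality, each entry is underpaid by more than $4D$ with probability at most $\frac14$. So the event
$$E=\{X_1\ge B-10D,\ X_2\ge2D\}$$
has probability at least $\frac12$.

Regard $E$ as a randomised test of the list $(\nu,0)$ against $(\nu,\mu)$. By the Neyman–Pearson lemma, the test of least size with power at least $\frac12$ rejects when the second check has $\bar Y\ge\mu$. So on $(\nu,0)$ the event $E$ has probability at least $p=N(-\mu/s)$.

Now take the list consisting of $\nu$ followed by $n$ zeros. For each zero entry $j$, let $E_j=\{X_1\ge B-10D,\ X_j\ge2D\}$. By the distortion bound, $\Pr(E_j)\ge(p-\zeta)^+$.

For $n=12$, the occurrence of all twelve events would require total pay at least $B+14D>B+13\gamma$, which the cap forbids. So for every $n\ge12$, any twelve of the events occur together with probability at most $\zeta$. Lemma 4 gives $p\le\zeta+\zeta^{1/12}\le2\zeta^{1/12}$. The last claim follows from $-\log N(-t)\sim t^2/2$ as $t\to\infty$. ∎
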